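# Scheduling Jobs That Differ Only in Their Deadlines: PSPACE-Completeness and the Limits of Earliest Deadline First

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many patients arrive at once, it is natural to treat the most urgent first. Master, Chan, and Bambos (2016) showed that this Earliest Deadline First (EDF) policy can be arbitrarily poor under random service times. We study how far it can be improved in the most basic case of their model: $J$ unit-value jobs with hard deadlines and IID service times, served non-preemptively on $N$ identical servers. Let $\Delta$ be the expected longest service time divided by the mean service time.

With a suitable safety margin, EDF completes in expectation at most $\min\{3N\Delta+1,\,2\sqrt{NJ}\}$ fewer jobs on time than an optimal policy. Once $\Delta$ and $J/N$ may exceed absolute constants, no deterministic index policy improves this guarantee by more than a constant factor. Admission control cannot remove the loss either. The best policy that starts jobs in deadline order can lose $\Omega(\Delta)$ jobs on one server, and both $\Omega(N\Delta)$ and $\Omega(\sqrt{NJ})$ jobs on sufficiently many servers. Finally, deciding whether the optimal value reaches a threshold is PSPACE-complete, even for one server and polynomially bounded data.

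## 1. Introduction

After a mass casualty incident, a hospital must decide who enters the operating room next. Procedures have uncertain lengths, cannot be interrupted, and lose their benefit if they end too late. Master, Chan, and Bambos (2016), henceforth MCB, model this as non-preemptive scheduling of jobs with decaying value. They prove that the problem is NP-hard, analyze two greedy policies and EDF, and advise against EDF.

We examine the setting of their Corollary 1. Each job is worth one unit if it finishes by its deadline, and service times are independent and identically distributed (IID). The jobs therefore differ only in their deadlines. Here MCB show that the greedy policies are 2-approximations. For EDF they give the factor $1+1/p_{min}$, where $p_{min}$ is the probability of the shortest possible service time.

These guarantees allow half of the attainable reward, or more, to be lost. Moreover, the NP-hardness proof uses jobs of different sizes and values, so it says nothing about this setting. With constant service times, it is optimal to serve the most urgent job that can still finish. One might hope that some refinement of EDF stays optimal when service times are random. We consider three refinements:

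1. A **padded EDF policy** serves the most urgent job among those with at least $\tau$ time units left.
2. An **index policy** ranks each job by an arbitrary function of its deadline and the current time.
3. A **deadline-ordered policy** starts jobs in order of their deadlines and may reject jobs by any adaptive rule.

Padded EDF belongs to both of the other classes. Our results are as follows.

- Padded EDF loses at most $\min\{3N\Delta+1,2\sqrt{NJ}\}$ jobs, where $\Delta$ is the parameter in MCB's guarantee for the rate greedy policy. For a fixed distribution with bounded support, the loss stays bounded as $J$ grows.
- For every $N$, this bound has the best possible order among deterministic index policies, apart from small values of $\Delta$ and $J/N$.
- The term $N\Delta$ has the best possible order among deadline-ordered policies, for one server and for sufficiently many servers.
- Exact optimization is PSPACE-complete on one server, and choosing the first job of an optimal policy is PSPACE-hard.

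Section 2 gives the model and the complexity result. Section 3 analyzes padded EDF, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are in the appendices.

### 1.1. Literature Review

The closest work is MCB, which builds on Chan and Bambos (2009). Xu, Ghuge, and Perez-Salazar (2024) study a model that also has weights and random expirations. For IID service times with deadlines, their guarantee is again a factor of 2. Our additive guarantee uses the assumption of unit values.

Deadline order is central to the literature on late jobs. On one machine with deterministic service times, the on-time jobs can be served in deadline order, and Moore (1968) showed how to select them. Panwar, Towsley, and Wolf (1988) prove optimality results for EDF-type rules when deadlines apply to the start of service. Kruk et al. (2011) analyze the work lost by preemptive EDF. For random service times and completion deadlines, Pinedo (1983) and Boxma and Forst (1986) identify cases in which simple sequences are optimal.

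Safety margins are an old idea. For example, van den Akker and Hoogeveen (2004) count a job as on time only if it meets a minimum success probability. Our contribution on this point is the comparison with the optimal adaptive policy, together with lower bounds. The lower bound for index policies is in the spirit of the priority algorithms of Borodin, Nielsen, and Rackoff (2003).

PSPACE-hardness is known for stochastic scheduling with a form of precedence constraints (Papadimitriou 1985) and for variants of stochastic packing (Dean, Goemans, and Vondrák 2005). Moseley et al. (2026) and Hwang (2026) prove #P-hardness for total completion time on parallel machines, using jobs with different distributions. We know of no earlier PSPACE-hardness result for unconstrained jobs with a common service time distribution.

The first half of our reduction adapts the literal-and-clause construction that Papadimitriou et al. (2021) use for online matching. Their construction starts from the stochastic satisfiability problem studied by Condon et al. (1997). The new step here is to encode a whole matching instance in the tail of one distribution.

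## 2. Model Formulation

### 2.1. System Dynamics

There are $J$ jobs, all present at time $0$, and $N$ identical servers. Time is discrete. The service times $\sigma_1,\dots,\sigma_J$ are IID on $\{1,2,\dots\}$, with distribution function $F$ and finite mean $\mu$. Job $j$ has an integer deadline $d_j$. If it starts at time $t$, its server is next free at time $t+\sigma_j$, and it earns one unit if $t+\sigma_j\le d_j$.

A policy knows $F$ and the deadlines, but it learns about a service time only by serving the job. It may randomize, idle, or leave jobs unserved. Let $V^\pi$ be the expected reward of policy $\pi$, and let $V^*$ be the optimal expected reward. The *loss* of $\pi$ is $V^*-V^\pi$. Following MCB, let
$$\sigma_{max}=\max_j\sigma_j,\qquad \Delta=\mathbb E[\sigma_{max}]/\mu,\qquad p_{min}=\min\{F(t):F(t)>0\}.$$
We write $T_k$ for a sum of $k$ independent service times, with $T_0=0$.

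### 2.2. Computational Complexity

In this subsection, $F$ is given as a finite list of values with rational probabilities.

**Theorem 1.** *Let $N=1$.*

*(a) Deciding whether $V^*$ is at least a given rational number is PSPACE-complete.*

*(b) It is PSPACE-hard to approximate $V^*$ within additive error $J^{-10}$.*

*(c) It is PSPACE-hard to find a job $j$ such that some policy that always starts with $j$ has loss at most $J^{-10}$.*

*These statements hold even if $\Delta\le 1+2/J$ and the deadlines, the service times, and the common denominator of the probabilities are bounded by a polynomial in $J$.*

In particular, there is no fully polynomial-time approximation scheme unless P = PSPACE. The difficulty comes from adaptivity. On the same instances, the best fixed sequence can be found in polynomial time by solving an assignment problem with weights $\mathbb P(T_k\le d_j)$.

In the reduction, all deadlines are distant and very close together. Ordinary service times act as coin tosses, which the clock records. The probabilities of rare long service times then specify a separate reward for each pair of a job and a clock reading.

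## 3. Heuristic Policies and Performance Guarantees

Theorem 1 leads us to simple policies. For an integer $\tau\ge1$, the **padded EDF policy** $\pi^\tau$ acts as follows. A server that is free at time $t$ starts the job with the earliest deadline among the unstarted jobs with $d_j\ge t+\tau$. If there is no such job, the server stops. Let $\tau_0$ be the shortest possible service time.

**Remark 1.** As literally defined by MCB, EDF may start a job that cannot finish on time, and then it has no guarantee. If $\sigma_j\equiv2$ and $d_j=2j-1$, it earns $0$, while $V^*=J-1$ and $p_{min}=1$. Their proof assumes that the selected job has positive expected reward. We therefore read their Corollary 1 as a statement about $\pi^{\tau_0}$.

**Example 1 (EDF and the greedy policies can lose $\Omega(J)$).** Let a service take one time unit with probability $p\in(0,1)$ and two otherwise. Take one job with each deadline $1,\dots,H$, and $H$ more jobs with deadline $H$. Let $u=\mathbb E|\{k\ge0:T_k<H\}|\ge H/2$.

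On one server, $\pi^{\tau_0}$ always starts a job with one time unit left, so it earns $pu$. Serving only jobs with deadline $H$ earns at least $u-1$.

MCB observe that their greedy policies serve the latest deadline first in this setting, up to ties. With unit service times, $H$ jobs due at $H$, and $H$ jobs due at $2H$, that rule earns $H$ on one server, while $V^*=2H$.

A suitable margin avoids both failures.

**Theorem 2.** *For every instance and every $\tau\ge1$,*
$$V^{\pi^\tau}\ \ge\ F(\tau)\,\bigl(V^*-N\rho(\tau)\bigr),\qquad\text{where}\quad \rho(\tau)=\sum_{k=1}^{J}\mathbb P(T_k<\tau).$$

The factor $F(\tau)$ accounts for services that overrun the margin. The term $N\rho(\tau)$ is the price of the margin, and it is paid only once per server.

**Corollary 1.**

*(a) If $\tau=\tau_0$, then $V^*\le V^{\pi^\tau}/p_{min}$.*

*(b) If $\tau=\lfloor2\,\mathbb E[\sigma_{max}]\rfloor$, the loss of $\pi^\tau$ is at most $3N\Delta+1$.*

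*(c) If $\tau$ is the least positive integer with $F(\tau)\ge1-\sqrt{N/J}$, the loss of $\pi^\tau$ is at most $2\sqrt{NJ}$.*

Part (a) improves MCB's factor $1+1/p_{min}$. Letting $H\to\infty$ in Example 1 shows that it is exact for every value of $p_{min}$. In all three parts, the margin does not depend on the deadlines.

## 4. Limits on Performance

All of our lower bounds use two-point distributions. Under $F_{K,q}$, a service is *short* (length $1$) with probability $1-q$ and *long* (length $K+1$) with probability $q$. A long service can be thought of as a procedure with complications. Note that $\Delta\le K+1$.

### 4.1. Index Policies

**Definition 1.** An *index policy* specifies, for each time $t$, a strict total order $\succ_t$ on the possible deadlines. The orders may depend on $F$, $J$, and $N$, but not on the deadlines in the instance. While unstarted jobs remain, each server that is free at time $t$ starts one whose deadline ranks highest under $\succ_t$.

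The three heuristics of MCB are index policies when ties are broken by deadline. So is $\pi^\tau$ if it serves the jobs it has passed over at the end, which cannot reduce its reward.

**Theorem 3.** *Let $K\ge16$ be even, $N\ge1$, $J\ge5NK^2$, and $F=F_{K,1/(16K)}$. For every index policy, there are deadlines on which its loss is at least $NK/128$.*

Taking $K$ to be the largest even integer not exceeding $\min\{x-1,\sqrt{J/(5N)}\}$ and using Corollary 1 gives the following.

**Corollary 2.** *Let $x\ge17$ and $J\ge1280N$. Over instances with $J$ jobs, $N$ servers, and $\Delta\le x$, the best worst-case loss attainable by index policies is $\Theta(\min\{Nx,\sqrt{NJ}\})$. The implied constants are absolute.*

### 4.2. Deadline-Ordered Policies

An index cannot tell whether the system is overloaded. The next class of policies may use the whole instance.

**Definition 2.** A policy is *deadline-ordered* if $d_i\le d_j$ whenever it starts job $i$ strictly before job $j$.

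Such a policy may randomize, idle, and reject jobs, with no limit on its computation.

**Theorem 4.**

*(a) Let $N=1$ and $b=10^5$. For an integer $n$, set*
$$K=16n,\qquad F=F_{K,1/(bK)},\qquad J=16bn^3,\qquad d_j=j+\lfloor (j-1)/b\rfloor .$$
*For all sufficiently large $n$, every deadline-ordered policy has loss at least $n/1000$. This is $\Omega(\Delta)$ and $\Omega(J^{1/3})$.*

*(b) Let $K\ge16$ be even and $F=F_{K,1/(16K)}$. For all $N$ sufficiently large in terms of $K$, there is an instance with $J\le8NK^2$ on which every deadline-ordered policy has loss at least $NK/10$. This is $\Omega(N\Delta)$ and $\Omega(\sqrt{NJ})$.*

To see the source of the loss, suppose that the most urgent job has about $K/2$ time units to spare, and that deadlines fall due at the rate of service. A deadline-ordered policy must either expose every job to a long service or reject many jobs to gain a margin. An unrestricted policy can serve half of the jobs with the full margin $K$ and the other half at the last moment. This exposes only half of the jobs and rejects none.

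With many servers, the system stays close to this state. With one server, the spare time performs a random walk, and the advantage accumulates over its returns to zero.

Table 1 summarizes the guarantees.

**Table 1.** Worst-case loss for unit values, hard deadlines, and IID service times.

| Policies | Upper bound | Lower bound |
|---|---|---|
| EDF ($\pi^{\tau_0}$) | $(1-p_{min})V^*$ | Asymptotically equal |
| Best index policy | $\min\{3N\Delta+1,2\sqrt{NJ}\}$ | Same order, in the range of Corollary 2 |
| Best deadline-ordered policy, $N=1$ | $\min\{3\Delta+1,2\sqrt J\}$ | $\Omega(\Delta)$ and $\Omega(J^{1/3})$ |
| Best deadline-ordered policy, $N$ large | $\min\{3N\Delta+1,2\sqrt{NJ}\}$ | $\Omega(N\Delta)$ and $\Omega(\sqrt{NJ})$ |

## 5. Conclusion

For jobs that differ only in their deadlines, a fixed safety margin reduces the worst-case loss of EDF from order $J$ to order $\min\{N\Delta,\sqrt{NJ}\}$. In the regimes above, a more elaborate index or an optimal admission rule improves the guarantee in terms of $\Delta$ by at most a constant factor. Exact optimization is PSPACE-complete. The hardness and the lower bounds apply to the general model of MCB, since it contains ours. The upper bound is proved only for unit values and hard deadlines.

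Three questions remain open. On one server, the worst-case loss of the best deadline-ordered policy, as a function of $J$ alone, lies between order $J^{1/3}$ and order $J^{1/2}$. Theorem 4 does not cover intermediate numbers of servers. Finally, Theorem 1 rules out only inverse-polynomial error, so an efficient policy with bounded loss on one server may exist.

## Appendix A: Some Useful Lemmas

When a job starts, its service time has distribution $F$ and is independent of everything observed so far. We may therefore attach the service times to the servers. Each server $\ell$ has an infinite IID sequence, and the $k$th job it starts takes the $k$th term.

Let $T_{\ell,k}$ be the sum of the first $k$ terms. We call the times $T_{\ell,k}$, $k\ge0$, the *epochs* of server $\ell$. Under any policy, the $k$th job on server $\ell$ starts no earlier than $T_{\ell,k-1}$ and ends no earlier than $T_{\ell,k}$. Equality holds if the server has not idled.

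Under $F_{K,q}$, a time $t\ge0$ fails to be an epoch only if a long service begins at one of $t-K,\dots,t-1$. Hence
$$\mathbb P(t\text{ is not an epoch of server }\ell)\le Kq. \tag{1}$$

The first lemma is a case of the greedy matching rule of Glover (1967).

**Lemma 1 (Matching).** *Let $W_\tau$ be the largest number of jobs that can be assigned to distinct pairs $(\ell,k)$, $k\ge0$, so that each assigned job $j$ has $T_{\ell,k}+\tau\le d_j$. On every sample path, $\pi^\tau$ starts exactly $W_\tau$ jobs.*

*Proof.* Number the jobs in deadline order, and let $\pi^\tau$ break ties by number. List the epochs of all servers, with multiplicity, as $s_1\le s_2\le\cdots$. The starts of $\pi^\tau$ form a feasible assignment.

Conversely, if jobs $j_1<\dots<j_m$ can be assigned, then $d_{j_i}\ge s_i+\tau$ for every $i$. By induction on $i$, job $j_i$ is unstarted and eligible at $s_i$, so the policy starts a job numbered at most $j_i$ there. It therefore starts at least $m$ jobs. ∎

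**Lemma 2 (Non-idling).** *Let $N=1$. Any policy can be replaced, without decreasing its value, by one that starts the same sequence of jobs and does not idle before its last start. By passing to a subsequence, we may also ensure that every job started at a time $t$ has $d_j>t$.*

*Proof.* Run the given policy on a simulated clock and skip its idle periods. For the second claim, whenever it selects a job whose deadline is at most the simulated time, leave that job unserved and advance the simulated clock by an independent sample from $F$. Real time never exceeds simulated time, so every job that is on time in the simulation is on time in reality. ∎

**Lemma 3 (Ballot theorem; Takács 1967).** *Let $S_1,\dots,S_m$ be the partial sums of IID nonnegative integer random variables. Then*
$$\mathbb P(S_i<i\text{ for all }1\le i\le m)=\mathbb E[(1-S_m/m)^+].$$

Further notation is local to each appendix.

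## Appendix B: Proof of Theorem 1

By Lemma 2, $V^*=V(0,\{1,\dots,J\})$, where $V(t,\emptyset)=0$ and
$$V(t,S)=\max_{j\in S}\bigl\{F(d_j-t)+\mathbb E[V(t+\sigma_j,S\setminus\{j\})]\bigr\}.$$
The recursion has depth $J$. Its values are multiples of $Q^{-J}$, where $Q$ is a common denominator of the probabilities. Depth-first evaluation therefore uses polynomial space.

For hardness, fix a language $\mathcal L$ in PSPACE and an input $w$. Let $c^*=1$ if $w\in\mathcal L$, and $c^*=0$ otherwise.

### B.1. A Stochastic Formula

A *stochastic formula* is a CNF formula with clauses numbered $0,\dots,M-1$ and variables $z_1,\dots,z_r$, which are set in that order. Each variable is either *chosen* by a player who sees the earlier values, or is *random*, meaning that it is set by an independent fair coin. The variable $z_1$ is chosen. Let $\mathrm{val}_c$ be the largest expected fraction of satisfied clauses among strategies that set $z_1=c$.

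**Lemma 4.** *From $w$ one can construct in polynomial time a stochastic formula with $r\ge\max\{M,3\}$, $\mathrm{val}_{c^*}=1$, and $\mathrm{val}_{1-c^*}\le1-1/(2M)$.*

*Proof.* By Shamir (1992), every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness, and soundness error at most $1/2$. Let the prover first send a bit $z_1$. The verifier then runs the protocol for $\mathcal L$ if $z_1=1$, and the protocol for its complement if $z_1=0$. Pad the two protocols to a common message format.

Represent the prover's bits by chosen variables and the coins by random variables. Append a chosen variable for each gate of a circuit computing the verdict. Add clauses stating that each gate is correct and that the output is "accept." Given the conversation, all clauses can be satisfied exactly when the verifier accepts.

If $z_1=c^*$, acceptance can be guaranteed. Otherwise, some clause fails with probability at least $1/2$. Finally, append unused variables to make $r$ large enough. ∎

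### B.2. An Assignment Game

Let $J=2r+1$. Items $1,\dots,2r$ are the literals, and item $J$ is a *spare*. Put $a=2MJ$. Let $\zeta_1,\zeta_2,\dots$ be IID uniform on $\{a,\dots,a+2M-1\}$, and let $X_k=\zeta_1+\dots+\zeta_k$. Then
$$\lfloor X_k/a\rfloor=k\qquad(0\le k\le J). \tag{2}$$
Also, for $k\ge1$, the residue $X_k\bmod 2M$ is uniform and independent of $X_0,\dots,X_{k-1}$.

In round $k=1,\dots,J$, a player who has seen $X_0,\dots,X_{k-1}$ picks an unused item $j_k$ and scores $A_{j_k}(X_{k-1})$. For $0\le x<Ja$ and $k=\lfloor x/a\rfloor+1$, we set $A_j(x)=1$ in the following cases, and $A_j(x)=0$ otherwise:

- $k\le r$, the variable $z_k$ is chosen, and $j$ is $z_k$ or $\neg z_k$;
- $k\le r$, the variable $z_k$ is random, and $j$ is $z_k$ (for even $x$) or $\neg z_k$ (for odd $x$);
- $k=r+1$, and $j$ is a literal of clause $x\bmod M$.

We interpret scoring with a literal in a round $k\le r$ as declaring that literal false.

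**Lemma 5.** *Among strategies whose first move declares $z_1=c$, the best expected score is $r+\mathrm{val}_c$, and it is attained by a strategy that uses the spare last. A strategy that does not score in round 1 scores at most $r$.*

*Proof.* Only the first $r+1$ rounds can score, so missing any of them leaves a total of at most $r$.

Suppose that the first $r$ rounds all score. Then the unused literals are the true literals of an assignment whose random variables are the parities of the corresponding $X_{k-1}$. Round $r+1$ can score exactly when this assignment satisfies clause $X_r\bmod M$. That clause is uniform and independent of the assignment.

Any game strategy thus defines a strategy for the formula: follow its declarations until it first fails to score, and set later chosen variables arbitrarily. The game's other observations are independent of future residues, so they act only as private randomization. The score is at most $r$ plus the indicator that the random clause is satisfied. This gives the upper bound.

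Following an optimal strategy for the formula attains the bound, and the spare is not needed before round $J$. ∎

In the *restricted game*, we remove the round-1 score for declaring $z_1=0$. By the same argument, its optimal expected score is $r+\mathrm{val}_1$, attained with the spare used last. The next construction applies to either game.

### B.3. The Scheduling Instance

Let
$$L=J+1,\qquad D=2Ja,\qquad \eta=\frac1{8M^2J^6},\qquad \epsilon=\frac1{4MJ^3}.$$
Job $j\in\{1,\dots,J\}$ has deadline $d_j=DL+j$. With $A_0\equiv0$, define
$$g(x,i)=1+A_i(x)-A_{i-1}(x)\in\{0,1,2\}\qquad(0\le x<Ja,\ 1\le i\le J).$$
Since $A_J\equiv0$,
$$\sum_{i>j}g(x,i)=J-j-A_j(x)\qquad(0\le j\le J). \tag{3}$$

The service time distribution has two kinds of values:

- each *short* value $L\zeta$, for $a\le\zeta<a+2M$, has probability $(1-\epsilon)/(2M)$;
- each *long* value $(D-x)L+i$ has probability $\eta\, g(x,i)$.

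By (3), the long values have total probability $\eta J^2a=\epsilon$, so this is a distribution. All probabilities are multiples of $\eta$. Since $M<J$, all data are polynomially bounded. Moreover, $\mu\ge aL$ and $\mathbb E[\sigma_{max}]\le(a+2M)L+J\epsilon(D+1)L$, so $\Delta\le1+2/J$.

By Lemma 2, and by appending any unserved jobs, it suffices to consider policies that serve all jobs without idling. The $k$th job $j_k$ then ends at $T_k$. Let $C=\sum_{k=1}^J\mathbb P(T_k\le DL+J)$, which can be computed in polynomial time by convolution. We have
$$V^\pi=C-\sum_{k=1}^J\mathbb P(DL+j_k<T_k\le DL+J). \tag{4}$$

Call position $k$ *critical* if $DL<T_k\le DL+J$. Any $J$ short services take at most $DL$ in total, and any two long services take more than $DL+J$. So a critical position has exactly one long service among the first $k$. There are two cases.

*The long service is the $k$th.* Condition on the first $k-1$ services being short, and write $T_{k-1}=LX_{k-1}$. The event in (4) then occurs exactly when the $k$th service time is $(D-X_{k-1})L+i$ for some $i>j_k$. By (3), its conditional probability is $\eta\,(J-j_k-A_{j_k}(X_{k-1}))$.

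*The long service came earlier.* Suppose that it ended at time $t$. The position $l$ places after it can be critical only if the next $l$ services are short and total $L(D-\lfloor t/L\rfloor)$. By (2), this forces $l=\lfloor(D-\lfloor t/L\rfloor)/a\rfloor$. So at most one later position can be critical, and it is known at time $t$. A policy that still has job $J$ can put it in that position. This case then contributes nothing to the sum in (4).

The choices of a policy along histories with only short services form a strategy in the game. Taking expectations in the game, we obtain
$$V^\pi\le C-\eta\,\mathbb E\sum_{k=1}^J(1-\epsilon)^{k-1}\bigl(J-j_k-A_{j_k}(X_{k-1})\bigr). \tag{5}$$
Conversely, every strategy that uses the spare last extends to a policy for which (5) is an equality.

Each term $J-j_k-A_{j_k}(X_{k-1})$ lies in $[0,J]$. Replacing $(1-\epsilon)^{k-1}$ by $1$ therefore increases the sum by between $0$ and $\epsilon J^3/2=1/(8M)$. Also, $\sum_k(J-j_k)=J(J-1)/2$ for every order of the jobs.

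Put $C_0=C-\eta J(J-1)/2$. A policy whose strategy has expected score $s$ has value at most $C_0+\eta(s+1/(8M))$. A strategy with expected score $s$ that uses the spare last yields a policy with value at least $C_0+\eta s$.

Now set
$$\theta=C_0+\eta(r+1),\qquad \gamma=\frac{3\eta}{8M}.$$
Since $M<J/2$ and $J\ge7$, we have $\gamma>3/(8J^9)>2J^{-10}$.

For the restricted game, Lemmas 4 and 5 give $V^*\ge\theta$ if $w\in\mathcal L$, and $V^*\le\theta-\gamma$ otherwise. This proves (a) and (b).

For the unrestricted game, $V^*\ge\theta$ in both cases. A policy that starts with any job other than the literal declaring $z_1=c^*$ has value at most $\theta-\gamma$. The job sought in (c) therefore reveals $c^*$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* A job started by $\pi^\tau$ is on time whenever its service time is at most $\tau$. That service time is independent of the decision to start the job. By Lemma 1,
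$$V^{\pi^\tau}\ge F(\tau)\,\mathbb E[W_\tau].$$

Let $\nu_\ell=\min\{k:T_{\ell,k}\ge\tau\}$, and put $\tilde T_{\ell,i}=T_{\ell,\nu_\ell+i}-T_{\ell,\nu_\ell}$ for $i\ge0$. Each $\nu_\ell$ is a stopping time, so the array $\tilde T$ has the same distribution as $T$. Let $\tilde W_\tau$ be the quantity in Lemma 1 computed from $\tilde T$.

Consider any policy. If job $j$ is on time and is the $k$th job on server $\ell$, with $k\ge\nu_\ell$, then
$$d_j\ge T_{\ell,k}\ge\tilde T_{\ell,k-\nu_\ell}+\tau .$$
There are thus at most $\tilde W_\tau$ such jobs. The other on-time jobs number at most $\sum_\ell\min\{\nu_\ell-1,J\}$, which has mean $N\rho(\tau)$. Hence $V^*\le\mathbb E[W_\tau]+N\rho(\tau)$. Combining the two bounds proves the theorem. ∎

*Proof of Corollary 1.* For (a), note that $\rho(\tau_0)=0$ and $F(\tau_0)=p_{min}$. For the other parts, Theorem 2 and $V^*\le J$ bound the loss by
$$J(1-F(\tau))+N\rho(\tau).$$

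In (b), Markov's inequality gives $F(\tau)^J=\mathbb P(\sigma_{max}\le\tau)\ge1/2$. Hence $J(1-F(\tau))\le\ln2<1$. Let $\nu=\min\{\nu_1,J\}$. Then $T_{1,\nu}$ is at most $\tau$ plus the largest of the first $J$ service times. By Wald's identity,
$$\rho(\tau)\le\mathbb E[\nu]=\mathbb E[T_{1,\nu}]/\mu\le3\Delta .$$

In (c), we may assume $J>N$, since otherwise the loss is at most $J\le\sqrt{NJ}$. We have $J(1-F(\tau))\le\sqrt{NJ}$. By the minimality of $\tau$,
$$\rho(\tau)\le\sum_{k\ge1}F(\tau-1)^k\le\sqrt{J/N}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Let $q=1/(16K)$. Divide the times $0,\dots,K^2-1$ into periods $P_i=\{(i-1)K,\dots,iK-1\}$, for $1\le i\le K$. Call $t\in P_i$ *urgent* if $iK\succ_t i'K$ for all $i'$ with $i<i'\le K$. Let $C(x)$ be the number of pairs $(\ell,k)$ with $k\ge1$ and $T_{\ell,k}\le x$.

At most $NK^2<J$ jobs can start before time $K^2$. The index policy $\pi$ therefore starts a job at every epoch before $K^2$.

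**Case 1: at least $K^2/2$ times are urgent.** For each $i<K$, give $4NK$ jobs the deadline $iK$. Give the remaining jobs, of which there are more than $NK^2$, the deadline $K^2$. Serving only the latter shows that $V^*\ge\mathbb E[C(K^2)]$.

Before time $K^2$, the policy $\pi$ can exhaust at most $K/4$ of the deadline classes. Suppose that $t\in P_i$ is an urgent epoch and that class $iK$ is not among these. Then the job started at $t$ has deadline at most $iK\le t+K$.

We count these starts, leaving out the last period and using (1). The expected number of starts at times $t<K^2-K$ of jobs with deadline at most $t+K$ is at least
$$N\Bigl(\frac{K^2}2-K-\frac{K^2}4-\frac{K^2}{16}\Bigr)\ge\frac{NK^2}8 .$$
Each such service is long with probability $q$. In that case it ends by time $K^2$, but the job is late. Every on-time job also ends by $K^2$, so
$$V^\pi\le\mathbb E[C(K^2)]-\frac{qNK^2}{8}\le V^*-\frac{NK}{128}.$$

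**Case 2: fewer than $K^2/2$ times are urgent.** Some period $P_i$ then contains a set $Q$ of $K/2$ times that are not urgent. For each $t\in Q$, choose a deadline $e_t\ge(i+1)K$ with $e_t\succ_t iK$, and create a group of $N$ *distant* jobs with that deadline. Give all other jobs the deadline $iK$.

Let $u$ be the number of distant jobs that $\pi$ does not start before time $iK$. Let $Q'$ consist of the $t\in Q$ whose group contains such a job, so that $u\le N|Q'|$. At each $t\in Q'$, every free server starts a distant job.

Let $\beta$ count the pairs $(\ell,t)$ such that $t\in Q$ is not an epoch of server $\ell$. Counting the distant jobs started before $iK$ gives
$$NK/2-u\ \ge\ N|Q'|-\beta\ \ge\ u-\beta .$$
By (1), $\mathbb E[\beta]\le NK/32$. Hence $\mathbb E[u]\le17NK/64$.

An on-time job either ends by $iK$, or starts before $iK$ and ends after it, or is one of these $u$ jobs. Using (1) again,
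$$V^\pi\le\mathbb E[C(iK)]+N/16+17NK/64 .$$

For comparison, let each server take jobs with deadline $iK$ at its epochs before $iK$, and then take $K/2$ distant jobs. These distant jobs are all on time if $iK$ is an epoch and their services are short. That has probability at least $1-1/16-1/32=29/32$. So
$$V^*\ge\mathbb E[C(iK)]+29NK/64 ,$$
and the loss is at least $3NK/16-N/16\ge NK/128$. ∎

## Appendix E: Proof of Theorem 4(a)

Here $q=1/(bK)$, $\mu=1+1/b$, and $J=n^2/q$. The deadlines are the first $J$ positive integers not divisible by $b+1$. Let $H=d_J$. For $1\le a\le a+i\le J$,
$$i+\lfloor i/b\rfloor\le d_{a+i}-d_a\le i+\lceil i/b\rceil. \tag{6}$$
Let $\xi_i$ be the number of long services among the first $i$, so that $T_i=i+K\xi_i$.

We compare all policies with the number of jobs *started* by $\pi^1$, the policy with margin $\tau=1$. Let $U(t,a)$ be the expected number of jobs it starts if it begins at time $t$ with jobs $a,\dots,J$, and let $U(t,J+1)=0$. Put
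$$U_0=U(0,1),\qquad \Lambda=J-U_0 .$$
For $d_a>t$, let $h(t,a)$ be the probability that $\pi^1$, begun in this way, starts all of these jobs.

**Lemma 6.** *For large $n$, we have $\Lambda\ge Kn/20$, and whenever $d_a>t$,*
$$U(t,a)-U(t,a+1)\ \ge\ h(t,a)\ \ge\ \frac1{8n}=\frac2K .$$

*Proof.* By Lemma 1, adding job $a$ never decreases the number of starts. It strictly increases that number when all of $a,\dots,J$ are started. This gives the first displayed inequality.

All these jobs are started if $t+T_i<d_{a+i}$ for $0\le i\le J-a$. By (6), it suffices that $bK\xi_i\le i$ for all $i\le J$. Lemma 3 gives
$$h(t,a)\ge\mathbb E[(1-\xi_J/n^2)^+]\ge\frac1{2n}\,\mathbb P(\xi_J\le n^2-n/2).$$
The binomial variable $\xi_J$ has mean $n^2$ and variance $(1-q)n^2$. By the central limit theorem, the last probability tends to $0.308\ldots>1/4$.

For the bound on $\Lambda$, let $k=J/2$. At least $\min\{J,T_k/\mu\}$ jobs have deadline at most $T_k$, and $\pi^1$ starts at most $k$ of them. Also,
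$$T_k/\mu-k=K(\xi_k-n^2/2)/\mu .$$
The probability that $\xi_k\ge n^2/2+n/2$ tends to $0.239\ldots>1/5$. On that event, at least $Kn/4$ jobs are never started. ∎

**Lemma 7.** *For large $n$, every deadline-ordered policy $\pi$ satisfies*
$$V^\pi\le U_0-\frac{32}{31}\cdot\frac{\Lambda}{K}+1 .$$

*Proof.* By Lemma 2, we may assume that $\pi$ has the following form. At an epoch $t$, let $a$ be the first job with $d_a>t$ that comes after the last job started. The policy *rejects* jobs $a,\dots,a'-1$ and starts some job $a'\ge a$. Alternatively, it rejects all of $a,\dots,J$ and stops.

Jobs that are neither started nor rejected *expire*. Let $D$, $X$, and $\Phi$ be the expected numbers of jobs that are rejected, that expire, and that are started but late.

*Step 1: the cost of rejections.* Consider the number of jobs started so far plus $U(t,a)$, where $a$ is the first job not yet started, rejected, or expired. A start leaves this quantity unchanged in expectation, because $U(t,a)=1+\mathbb E[U(t+\sigma_a,a+1)]$ when $d_a>t$. An expiry leaves it unchanged. By Lemma 6, a rejection lowers it by at least $2/K$.

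The expected number of starts is therefore at most $U_0-2D/K$. It follows that
$$V^\pi\le U_0-2D/K-\Phi\qquad\text{and}\qquad D+X\ge\Lambda. \tag{7}$$

*Step 2: expiries and late jobs.* The *slack* of a job $j$ started at time $t$ is $y=d_j-t-1\ge0$. The job is late exactly when its service is long and $y<K$. No job expires during a short service, and at most $(K-y)^+$ jobs expire during a long one. Let $Y$ be the sum of the slacks of all starts with $y<K$. Then
$$X\le K\Phi-q\,\mathbb E[Y]. \tag{8}$$

*Step 3: what follows a late job.* Suppose that a late job ends at a time $s\le H-bK$. With conditional probability $(1-q)^{bK/2}\ge1/2$, the next $bK/2$ terms of the server's sequence are short. In that case, call the times $s,\dots,s+bK/2-1$ a *block*. No long service starts within a block, so different blocks are disjoint.

At time $s$, all jobs with deadline greater than $s$ are still available. The first of them, $a$, has $d_a\in\{s+1,s+2\}$. Suppose that at most $K/4$ jobs are rejected during the block. More than $bK/2+K/4$ jobs are available at $s$, so the policy does not stop within the block.

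The job started at time $s+i$ is then $a+i+p$ for some $0\le p\le K/4$. By (6), its slack satisfies
$$\lfloor i/b\rfloor\le y\le1+p+\lceil(i+p)/b\rceil\le2+\frac{3K}4+\frac K{4b}<K .$$
The $bK/4$ starts with $i\ge bK/4$ thus contribute at least $bK^2/16$ to $Y$, and so at least $K/16$ to $qY$.

Every block therefore contributes at least $K/16$ either to $qY$ or to one quarter of the number of rejections. A late job that ends after $H-bK$ must start at one of $bK+K$ possible times. The expected number of such jobs is at most $q(bK+K)\le2$. Hence
$$q\,\mathbb E[Y]+\frac D4\ \ge\ \frac K{32}(\Phi-2). \tag{9}$$

Combining (7), (8), and (9) gives
$$\Lambda\le\frac{31}{32}K\Phi+\frac54D+\frac K{16}.$$
Thus $\frac{32}{31}\Lambda/K\le\Phi+2D/K+1$, and the first inequality in (7) completes the proof. ∎

We now define a policy $\hat\pi$ that departs from deadline order. At time $t$, it applies the first of these rules that is possible, and it stops if none is:

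1. Start an unstarted job with deadline $t+1$.
2. Start an unstarted job with deadline $t+K+1$.
3. Start the unstarted job with the earliest deadline greater than $t$.

**Lemma 8.** *For large $n$,*
$$V^{\hat\pi}\ge U_0-\Bigl(1+\frac2b\Bigr)\frac\Lambda K-\frac{19n}b .$$

*Proof.* The *window* at time $t$ is $\{t+1,\dots,t+K+1\}$. Let $m_t$ be the number of unstarted jobs with deadline in the window, just before the decision at $t$. Below, "epoch" means an epoch at which a job is started. A job *expires* if the clock reaches its deadline before it has started.

*Step 1: coupling with $\pi^1$.* Run $\hat\pi$ and $\pi^1$ on the same service sequence. We claim that at each decision time they have the same $m_t$ and the same unstarted jobs beyond the window.

This follows by induction. If $m_t=0$, the two policies act identically. If $m_t\ge1$, both start a job in the window. After a short service no job expires, because both give priority to deadline $t+1$. After a long service, exactly the $(m_t-1)^+$ jobs left in the window expire. This proves the claim.

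Both policies therefore start the same number of jobs, and
$$\Lambda=q\,\mathbb E\sum_{\text{epochs }t}(m_t-1)^+ . \tag{10}$$

The coupling has two further consequences. First:

$(\ast)$ If $m_t\ge1$, then $\hat\pi$ has not yet started any job with deadline at least $t+K+1$.

This is true for $\pi^1$, which works in deadline order. It transfers to $\hat\pi$ because those jobs were beyond the window at all earlier epochs.

Second, let $B$ be the number of epochs with $m_t\ge2$. Then $q\,\mathbb E[B]$ is the expected number of services during which some job expires under $\pi^1$. From any epoch, Lemma 6 gives probability at least $1/(8n)$ that no further job expires. Hence
$$q\,\mathbb E[B]\le8n. \tag{11}$$

*Step 2: runs.* Cut the sequence of epochs after each long service. This divides it into *runs* of consecutive times $t_0,\dots,t_1$. The expected number of runs is at most $1+qJ=n^2+1$.

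Let $t_0\le t<t_1$. If $m_t=0$, rule 3 ensures that $m_{t+1}=0$. If $m_t\ge1$, then by $(\ast)$,
$$m_{t+1}=\begin{cases}m_t&\text{if }t+K+2\text{ is the deadline of some job},\\ m_t-1&\text{otherwise.}\end{cases} \tag{12}$$
In particular, $m_t$ does not increase within a run.

Call a start at time $t$ *exposed* if the job's deadline is at most $t+K$. A started job is late exactly when its start is exposed and its service is long. Exposed starts are of three kinds.

- *Rule 1 at a time $t\ge t_0+K$.* The job waited in the window at each of the preceding $K$ epochs. Over all runs, there are at most $\frac1K\sum_t(m_t-1)^+$ such starts.
- *Rule 1 at a time $t<t_0+K$.* The job was in the window at $t_0$. There are at most $m_{t_0}$ such starts in the run.
- *Rule 3 with $m_t\ge1$.* By $(\ast)$, no job has deadline $t+K+1$. By (12), either $t=t_0$ or $m_t=m_{t-1}-1$. The values of $m_t$ at these starts are thus distinct and positive, so there are at most $m_{t_0}$ of them in the run.

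Together with (10), this gives
$$U_0-V^{\hat\pi}\le\frac\Lambda K+2q\,\mathbb E\sum_{\text{runs}}m_{t_0}. \tag{13}$$

*Step 3: the initial counts.* In a run, $m_{t_0}$ equals $m_{t_1}$ plus the number of decrements in (12).

If the last service of the run is long, $m_{t_1}$ is at most one more than the number of jobs that expire during it. If it is short, the policy stops after it, so $m_{t_1}\le1$.

At most one decrement in the run begins from $m_t=1$. The epochs of the run with $m_t\ge2$ form an interval, say of length $l$. At most $1+l/b$ of them have $t+K+2$ divisible by $b+1$. Any other decrement has $t+K+2>H$, which happens at no more than $K+1$ epochs over all runs. Therefore
$$\mathbb E\sum_{\text{runs}}m_{t_0}\le\Lambda+3(n^2+1)+\frac{\mathbb E[B]}b+K+1\le\Lambda+\frac{\mathbb E[B]}b+23n^2 .$$
Substitute this into (13), and use (11) and $q=1/(bK)=1/(16bn)$. The second term of (13) is at most $2\Lambda/(bK)+16n/b+3n/b$. ∎

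By Lemmas 6, 7, and 8, every deadline-ordered policy has loss at least
$$\Bigl(\frac1{31}-\frac2b\Bigr)\frac n{20}-\frac{19n}b-1\ \ge\ 0.0014\,n-1 .$$
This is at least $n/1000$ for large $n$. Since $\Delta\le16n+1$ and $J=16bn^3$, part (a) follows. ∎

## Appendix F: Proof of Theorem 4(b)

Here $q=1/(16K)$ and $\mu=17/16$. Let
$$w=K/2,\qquad H=8K^2,\qquad \lambda=\lfloor N/\mu\rfloor .$$
For $s=0,\dots,H-1$, class $s$ consists of $\lambda$ jobs with deadline $s+w+1$. Thus $J=\lambda H\le8NK^2$ and $qJ=\lambda K/2$. Throughout, $K$ is fixed and $N\to\infty$.

*An unrestricted policy.* Delay each server independently, by $0$ with probability $1/\mu$ and by each of $1,\dots,K$ with probability $q/\mu$. This is the stationary delay of the renewal process. If the server works continuously afterwards, it becomes free at each given time $t\ge0$ with probability $1/\mu$.

A server that becomes free at a time $t<H$ takes a job from class $t+w$ if $t\bmod K<w$, and from class $t-w$ otherwise. If that class is empty, it idles for a simulated service time.

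Each class is used at exactly one time, when the number of free servers is binomial with mean $N/\mu$. So the expected number of unserved jobs is $o(N)$. Jobs taken from class $t+w$ have deadline $t+K+1$ and are always on time. Jobs in the other half of the classes are late with probability $q$. Hence
$$J-V^*\le\frac{qJ}2+o(N)=\frac{NK}{4\mu}+o(N). \tag{14}$$

*Deadline-ordered policies.* Call a start at time $t$ *safe* if the job's deadline is at least $t+K+1$. For a deadline-ordered policy $\pi$, let $Z$ be the number of unserved jobs plus $q$ times the number of starts that are not safe. Then $J-V^\pi\ge\mathbb E[Z]$. On a sample path with no safe start, $Z\ge qJ=\lambda K/2$.

Suppose instead that a safe start occurs at time $t$. Its class is at least $t+w$, so none of the $\lambda(t+w)$ jobs in classes below $t+w$ starts after time $t$. Let $A_t$ be the number of pairs $(\ell,k)$ with $k\ge0$ and $T_{\ell,k}\le t$. At most $A_t$ jobs start by time $t$, so
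$$Z\ge\lambda(t+w)-A_t .$$

A server's first epoch after $t$ exceeds $t+1$ by at most $K$, and by (1) it exceeds $t+1$ with probability at most $1/16$. Wald's identity gives
$$\mathbb E[A_t]\le\frac N\mu\Bigl(t+1+\frac K{16}\Bigr).$$
Each $A_t$ with $t<H$ is a sum of $N$ independent variables bounded by $H$. Hence $\mathbb E\max_{t<H}|A_t-\mathbb E[A_t]|=o(N)$.

Combining the two kinds of sample path, and using $K\ge16$,
$$J-V^\pi\ge\frac N\mu\Bigl(\frac K2-1-\frac K{16}\Bigr)-o(N)\ge\frac{3NK}{8\mu}-o(N),$$
uniformly over deadline-ordered policies. By (14), the loss is at least $NK/(8\mu)-o(N)=2NK/17-o(N)$. This exceeds $NK/10$ for large $N$. ∎
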